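# Random matrix statistics of the smallest complex Dirac eigenvalues in two-color lattice QCD with a chiral U(1) field and a four-fermion coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanazawa and Wettig proposed that the Dirac operator of two-color QCD with a chiral U(1) gauge field is described by chiral random matrices of class AI† or AII†. We prove this for the complex eigenvalues nearest to the origin in a four-dimensional lattice gauge theory with a four-fermion coupling. The theory has Wilson gauge actions and massless phase-quenched staggered quarks (at least one conjugate pair in the fundamental representation, or two in the adjoint). The four-fermion coupling decays exponentially, has any nonzero strength, and enters the operator as a Gaussian hopping term. As the volume $V$ grows with all parameters fixed, every subsequential limit of the spectrum on the scale $V^{-1/2}$ is the random matrix process up to a random scale factor. This factor may vanish, in which case the limit is empty. We prove that it is positive if the four-fermion coupling is strong enough and of long enough range. It is also positive for one fundamental pair at strong gauge coupling with an arbitrarily weak four-fermion coupling. In both cases the spectrum, divided by its smallest modulus, converges to the random matrix prediction with no free parameter.

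## I. Introduction

Chiral random matrix theory (RMT) is expected to describe the smallest Dirac eigenvalues whenever chiral symmetry is spontaneously broken [1,2]. The usual justification goes through a low-energy effective theory. For non-Hermitian operators there are, besides the Ginibre class, the two classes AI† and AII† defined by a transposition symmetry [3].

Kanazawa and Wettig [4] found that a chiral U(1) gauge field puts the two-color Dirac operator into these classes. They introduced the following ensembles, listed here for staggered fermions and with an inessential minus sign.

| Representation | Matrix form | Class |
|---|---|---|
| adjoint | $\begin{pmatrix}0&W\\-W^{\mathsf T}&0\end{pmatrix}$ | chiral AI† |
| fundamental | $\begin{pmatrix}0&W\\-\tau_2W^{\mathsf T}\tau_2&0\end{pmatrix}$ | chiral AII† |

They tested their proposal in the bulk by quenched simulations, using complex spacing ratios [5], and left the eigenvalues near zero open.

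Much has since been learned about the matrix ensembles. Results include averages of characteristic polynomials [6,7], the spectral density in class AI† [8], exact joint eigenvalue densities [9], and numerical hard-edge statistics [10]. Random matrix statistics have also been proved for some spatially extended models, such as non-Hermitian block band matrices [11] and finite-volume Anderson models at weak disorder [12]. For lattice gauge theory, the closest rigorous work known to us is that of Salmhofer and Seiler [13], who proved chiral long-range order for one staggered flavor at infinite coupling. These results do not determine the complex spectrum of a lattice Dirac operator.

Here we derive the statistics proposed in [4] from a lattice action, with the number of colors, the couplings and the hopping range all fixed. There are three results.

1. The two ensembles have a microscopic limit at the origin (Theorem 1).
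2. At all gauge couplings, every subsequential microscopic limit of the lattice spectrum is this limit up to a random, possibly vanishing, scale (Theorem 2).
3. The scale is positive in two parameter regimes, one of which allows an arbitrarily weak four-fermion coupling (Theorem 3).

Our setting differs from the simulations of [4] in three ways. The quarks are dynamical. We study eigenvalues of order $V^{-1/2}$, not the bulk. Finally, we add an exponentially local term that respects the symmetries of the operator, in the spirit of the four-fermion terms used in massless simulations [14]. It may be arbitrarily small, but the proof needs it to be nonzero.

The proof rests on two facts. A suitable random change of the operator in a large finite cube makes the propagator exactly solvable, and this change has no effect on the statistics of global quantities. The chiral gauge symmetry then supplies independent phases, which turn information on the propagator into information on complex eigenvalues.

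Section II defines the models and states the results. Section III gives the infrared bounds, Sec. IV determines the propagator, and Sec. V derives the spectrum. Positivity of the scale is proved in Sec. VI, and Sec. VII concludes. Technical proofs are in three appendices.

## II. Models and results

### A. Lattice Dirac operator

Let $\Lambda=(\mathbb Z/L\mathbb Z)^4$ with $L$ even, and $V=L^4$. We set
$$(N,\tau,q)=(2,\tau_2,1)\ \text{(fundamental)},\qquad (N,\tau,q)=(3,1,2)\ \text{(adjoint)},$$
and $n=NV/2$. Let $u_\mu(x)=e^{i\varphi_\mu(x)}U_\mu(x)$, with the SU(2) link in the chosen representation. For $x$ even and $y$ odd define
$$(W_0)_{xy}=\tfrac12\sum_\mu\eta_\mu(x)\big[u_\mu(x)\delta_{x+\mu,y}-u_\mu(y)^\dagger\delta_{x,y+\mu}\big],$$
where $\eta_\mu$ are the staggered phases. Our Dirac operator is
$$D=\begin{pmatrix}0&W\\-\tau W^{\mathsf T}\tau&0\end{pmatrix},\qquad W=W_0+\Xi. \tag{1}$$
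For $\Xi=0$ this is the operator $D(\theta)$ of [4].

Under the reference measure $dP(\Xi)$, the entries of $\Xi$ are independent centered complex Gaussians, with variance $J(x-y)$ in the color block $(x,y)$. Here $J$ is the periodization of the function on $\mathbb Z^4$ that vanishes at even $x$, is proportional to $e^{-|x|_1/\ell}$ at odd $x$, and has sum $g$.

The probability measure of the theory is
$$d\mathbb P\propto|\det D|^{\nu}\exp\Big[\sum_{\rm plaq}\big(\tfrac{\beta_2}2\operatorname{Tr}U^{\rm F}_{\rm plaq}+\beta_1\cos\varphi_{\rm plaq}\big)\Big]\,dU\,d\varphi\,dP(\Xi). \tag{2}$$
Throughout, $\beta_1,\beta_2\ge0$, $g>0$, $\ell>0$, and **$\nu$ is an integer with $\nu>q$**. The choice $\nu=2K$ describes $K$ massless pairs of conjugate quarks. Note that $|\det D|=|\det W|^2$. Integrating out $\Xi$ gives a $\mathrm U(\nu)\times\mathrm U(\nu)$-invariant four-fermion interaction (App. A).

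The law of $W$ is invariant under translations, by which we mean translations by even vectors. By U(1) gauge invariance it is also invariant under
$$W\to\Theta W\Theta', \tag{3}$$
where $\Theta,\Theta'$ are diagonal with one arbitrary phase per site. This is not a similarity transformation of $D$.

We write $G=W^{-1}$ and encode the spectrum in the polynomial
$$P(z)=\det\Big(1+\frac zn\,G\tau G^{\mathsf T}\tau\Big)^{q/2},\qquad \frac{\det(D-\lambda)}{\det D}=P(n\lambda^2)^{2/q}. \tag{4}$$
For $q=1$ the square root, normalized by $P(0)=1$, removes the Kramers degeneracy.

Below, $\|\cdot\|$ is the Hilbert–Schmidt norm, $G_{yx}$ is an $N\times N$ block, and $G_y$ denotes the $N$ rows at $y$. We write $e_2(X)=\frac12[(\operatorname{Tr}X)^2-\operatorname{Tr}X^2]$. Constants $C$ do not depend on $L$.

### B. Random matrix ensembles

In the ensembles of [4], $W$ in (1) is an $n\times n$ complex matrix with density proportional to
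$$|\det W|^{2\nu}e^{-n\operatorname{Tr}WW^\dagger}. \tag{5}$$
We also need the Hua–Pickrell probability measure [15] on $k\times k$ complex matrices,
$$d\pi_\nu(Z)\propto\det(1+Z^\dagger Z)^{-2k-\nu}\,dZ.$$
The measure $\pi_0$ is the invariant measure on the Grassmannian of $k$-planes in $\mathbb C^{2k}$, written for the graph of $Z$. Under $\pi_\nu$ each entry has density proportional to $(1+|z|^2)^{-2-\nu}$, for every $k$.

Let $0<s_1<s_2<\dots$ be such that the $4s_a^2$ form the Bessel point process of index $\nu$. We use the following classical fact.

**(H)** Let $Z$ have law $\pi_\nu$, or let $Z=W^{-1}$ with $W$ as in (5) and $k=n$. Then the law of $Z$ is bi-unitarily invariant, and the singular values of $Z/k$ converge in law, in $\ell^2$, to $(1/s_a)_{a\ge1}$.

Indeed, $(1+Z^\dagger Z)^{-1}$ and $W^\dagger W$ are Jacobi and Laguerre ensembles with hard-edge exponent $\nu$. This gives convergence of finitely many singular values [16]. The tails are uniformly small by Fatou's lemma, because $\mathbb E\|Z/k\|^2=1/\nu=\mathbb E\sum_as_a^{-2}$. The last equality is the Leutwyler–Smilga sum rule [1,2].

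Let $O,O'$ be independent $d\times d$ matrices of the form $(Y\pm Y^{\mathsf T})/\sqrt2$. Here $Y$ has independent standard complex Gaussian entries, and the sign is $+$ in the adjoint case and $-$ in the fundamental case. With $S=\operatorname{diag}(1/s_1,\dots,1/s_d)$ independent of $O,O'$, put
$$F_d(z)=\det(1+zSO'SO)^{q/2}. \tag{6}$$

### C. Main results

Convergence of random entire functions means convergence in law for the locally uniform topology. By Hurwitz's theorem it implies convergence of the zeros as point processes.

**Theorem 1.** *For the ensemble (5) with integer $\nu>q$, $P$ converges as $n\to\infty$ to a random entire function $F$ with $F(0)=1$. The Taylor coefficients of $F_d$ converge jointly in law to those of $F$. Almost surely $F$ has infinitely many zeros.*

**Theorem 2.** *Consider the lattice theory (2) with any fixed $\beta_1,\beta_2\ge0$, $g,\ell>0$ and integer $\nu>q$. Every sequence $L\to\infty$ has a subsequence along which $P(z)$ converges to $F(cz)$, where $c\in[0,\infty)$ is a random variable independent of $F$.*

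**Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ such that $c>0$ almost surely, for every limit in Theorem 2, in each of the following cases:*

*(a) either representation, any $\beta_1,\beta_2\ge0$, $\ell\ge\sqrt\nu$ and $g\ge15$;*

*(b) the fundamental representation, $\nu=2$, any $\ell>0$, $\beta_1,\beta_2\le\varepsilon_0$ and $0<g\le\varepsilon_0$.*

*In these cases the point process $\{\lambda_i/\min_j|\lambda_j|\}$ of eigenvalues of $D$ converges along the full sequence of even $L$. The limit is the same as for the ensemble (5).*

The last statement follows from the others because $c$ cancels. It also cancels in complex spacing ratios.

## III. Infrared bounds

Let $\mathcal D=\begin{pmatrix}0&W\\-W^\dagger&0\end{pmatrix}$. For a complex function $a$ on $\Lambda$, with even and odd parts $a_e,a_o$, define
$$\Phi(a)=\frac{\det(\mathcal D+a)}{\det\mathcal D}=\det(1+a_oGa_eG^\dagger).$$
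Then $\overline{\Phi(a)}=\Phi(\bar a)$. We call $a$ *neutral* if its sum over each sublattice vanishes.

Set $\omega=1/8$ in the fundamental case and $\omega=0$ in the adjoint case. With $\gamma(p)=\frac14\sum_\mu\cos p_\mu$ and $\boldsymbol\pi=(\pi,\pi,\pi,\pi)$, let
$$\Delta(p)=g-|\hat J(p)|+8\omega(1-|\gamma(p)|),\qquad \|a\|_*^2=\frac1V\sum_{p\ne0,\boldsymbol\pi}\frac{|\hat a(p)|^2}{\Delta(p)}.$$
The function $\Delta$ vanishes only at $0$ and $\boldsymbol\pi$, and there quadratically. Hence $1/\Delta$ is integrable and its Riemann sums converge.

**Lemma 1.** *For sets $I,I'$ of $j$ odd and $j$ even indices,*
$$\mathbb E|\det G_{II'}|^{2\nu}\le C^j. \tag{7}$$
*For neutral $a^f$ and arbitrary $b^f$,*
$$\Big|\mathbb E\prod_{f=1}^\nu\Phi(a^f+b^f)\Big|\le\exp\sum_f\Big(\tfrac12\|a^f\|_*^2+C\sum_x|b^f_x|\Big). \tag{8}$$

The proof, in App. A, adapts the reflection positivity methods of [13,17].

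Suppose that the $\ell^1$ norms of the $b^f$ stay bounded and that $\|a^f\|_*\le\delta\le\frac12$. Apply (8) to $ta^f$ with $|t|\le1/\delta$ and use Cauchy's estimate in $t$. This gives
$$\mathbb E\prod_f\Phi(a^f+b^f)-\mathbb E\prod_f\Phi(b^f)=O(\delta). \tag{9}$$

Let $Q$ be a cube of even side $R$. It carries $k=NR^4/2$ indices of each parity. The function $1_Q/k-1/n$ and its restrictions to the two sublattices are neutral. Their Fourier transforms are bounded and tend to zero almost everywhere as $R\to\infty$. Their $*$-norms therefore tend to zero when $L\to\infty$ and then $R\to\infty$. Thus (9) lets us replace a mass spread over a large cube by a uniform mass.

## IV. The quark propagator

### A. An exactly solvable perturbation

Let $W_t$ be obtained from $W$ by adding the $k\times k$ matrix $t$ to the block whose rows and columns lie in $Q$. We denote the corresponding block of $G$ by $G_Q$. It is almost surely invertible, since $\Xi$ has a density.

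**Lemma 2.** *For $m>0$ there are an $n\times n$ matrix $\Gamma$ and $n\times k$ matrices $A,B$, determined by $W$, such that*
$$(\mathcal D+m1_Q)^{-1}=\begin{pmatrix}BB^\dagger&-\Gamma^\dagger\\ \Gamma&AA^\dagger\end{pmatrix} \tag{10}$$
*and, for every bounded measurable $\Psi$,*
$$\int\Big|\frac{\det W_{mZ}}{\det W}\Big|^{2\nu}\Psi(W_{mZ}^{-1})\,d\pi_\nu(Z)=\Phi(m1_Q)^\nu\int\Psi(\Gamma+AZB^\dagger)\,d\pi_\nu(Z). \tag{11}$$

This is a consequence of the Möbius covariance of $\pi_\nu$ [15]. A related determinant identity in free probability is due to Haagerup and Schultz [18].

*Proof.* Put $h=G_Q^{-1}$, $X=G_{\cdot,Q}h$, $X'=hG_{Q,\cdot}$ and $G_\infty=G-Xh^{-1}X'$. The Woodbury formula gives
$$W_t^{-1}=G_\infty+X(h+t)^{-1}X',\qquad \frac{\det W_t}{\det W}=\frac{\det(h+t)}{\det h}.$$
Applied to $\mathcal D$, the same formula gives $\Phi(m1_Q)=\det(h^\dagger h+m^2)/|\det h|^2$ and (10), with
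$$\Gamma=G_\infty+Xh^\dagger(hh^\dagger+m^2)^{-1}X',$$
$$A=\sqrt m\,X(h^\dagger h+m^2)^{-1/2},\qquad B^\dagger=\sqrt m\,(hh^\dagger+m^2)^{-1/2}X'.$$

For (11) we may take $m=1$ and $h$ positive diagonal, by scaling and bi-unitary invariance. Let $\mathsf c=(1+h^2)^{-1/2}$ and $\mathsf s=h\mathsf c$. The substitution
$$Z'=(\mathsf c-\mathsf sZ)(\mathsf s+\mathsf cZ)^{-1}$$
is induced by a unitary map of $\mathbb C^{2k}$, so it preserves $\pi_0$. It satisfies
$$\det(1+Z'^\dagger Z')=\frac{\det(1+Z^\dagger Z)\det(1+h^2)}{|\det(h+Z)|^2},\qquad (h+Z)^{-1}=\mathsf{sc}+\mathsf cZ'\mathsf c.$$
These two identities give (11). ∎

### B. The perturbation does not change global statistics

Let $\xi$ be the block of $\Xi$ in $Q$, and let $\phi(\xi)$ be its Gaussian reference density. Given all other variables, $\det W$ is a linear combination of the minors of $\xi$. These minors are orthogonal under $\phi$, and their squared moduli sum to $\det(1+\xi^\dagger\xi)$. The Cauchy–Schwarz and Jensen inequalities then bound the conditional density of $\xi$ under $\mathbb P$ by
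$$C_R\det(1+\xi^\dagger\xi)^\nu\phi(\xi). \tag{12}$$

**Proposition 3.** *There are $k=k_L\to\infty$, random matrices $(\Gamma,A,B)$, and an independent $Z$ with law $\pi_\nu$, such that $G'=\Gamma+AZB^\dagger$ has the following properties as $L\to\infty$.*

*(i) $\mathbb E\Psi(G)-\mathbb E\Psi(G')\to0$, uniformly over translation-invariant $\Psi$ with $|\Psi|\le1$.*

*(ii) The variables $\alpha=\|A\|^2/n$ and $\alpha'=\|B\|^2/n$ are tight. The variables $\alpha-\alpha'$, $\|\Gamma\|/n$, $\|AA^\dagger\|/n$ and $\|BB^\dagger\|/n$ tend to zero in probability.*

*Proof.* First fix $T>0$ and $R$. Put $m=T/k$ and $r=\Phi(m1_Q)\ge1$.

*Step 1: invariance.* Let $\rho(\xi)\phi(\xi)$ be the density of $\xi+mZ$ when $\xi$ has density $\phi$ and $Z$ is independent with law $\pi_\nu$. For a bounded function $v$ that does not depend on $\xi$, Lemma 2 gives
$$\mathbb E[v\rho\,\Psi(G)]=\mathbb E\Big[v\,r^\nu\!\int\Psi(\Gamma+AZB^\dagger)\,d\pi_\nu\Big]. \tag{13}$$

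The variable $\rho$ is uniformly integrable as $L\to\infty$. Indeed, it is locally bounded in $\xi$, and the contribution of large $\|\xi\|$ is uniformly small. The latter follows from (12), the finiteness of $\pi_0$, and
$$\det\big(1+(\xi+mZ)^\dagger(\xi+mZ)\big)\le(1+m+\|\xi\|)^{2k}\det(1+Z^\dagger Z).$$

Let $\zeta$ be the average of $\rho$ over all translates of $Q$. Let $\zeta'$ be the same sum with the translates meeting $Q$ omitted. Then $\zeta'$ does not depend on $\xi$, and $\mathbb E|\zeta-\zeta'|=O(1/V)$. Translation invariance, (13) and $r\ge1$ give
$$\mathbb E[\zeta(1-\zeta)_+]=\mathbb E[\rho(1-\zeta')_+]+o(1)\ge\mathbb E(1-\zeta)_++o(1).$$
Hence $\mathbb E(1-\zeta)_+^2\to0$.

Now take $v=1/\max(\zeta',1)$. For translation-invariant $\Psi$ with $|\Psi|\le1$,
$$\mathbb E[v\rho\,\Psi(G)]=\mathbb E[\min(\zeta,1)\Psi(G)]+o(1)=\mathbb E\Psi(G)+o(1).$$
In particular, the measure $vr^\nu d\mathbb P$ has mass $1+o(1)$. Sample $(\Gamma,A,B)$ from its normalization. Then (13) proves (i) for fixed $T$ and $R$.

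*Step 2: comparison with a uniform mass.* Let $b=(t1_e+t'1_o)/n$ with $|t|,|t'|\le1$. Expanding the square and applying (9) to each term gives
$$\mathbb E\Big[\big|\Phi(T1_Q/k+b)-\Phi(T/n+b)\big|^2\,r^{\nu-2}\Big]\to0 \tag{14}$$
uniformly in $t,t'$, as $L\to\infty$ and then $R\to\infty$. Also, $\Phi(T1_Q/k+b)/r$ is bounded in $L^2(r^\nu d\mathbb P)$ by (8).

Taking $b=0$ shows that $\Phi(T/n)/r\to1$ in measure under $r^\nu d\mathbb P$. By Cauchy's formula, each Taylor coefficient in $(t,t')$ of
$$\det\big(1+b(\mathcal D+m1_Q)^{-1}\big)-\det\big(1+b(\mathcal D+T/n)^{-1}\big)$$
therefore tends to zero in this measure, and the coefficients of each term are tight. Since $v\le1$, the same holds under the measure of Step 1.

By (10), the coefficients of degree one and two in the first determinant are
$$\alpha,\quad\alpha',\quad e_2(AA^\dagger/n),\quad e_2(BB^\dagger/n),\quad\alpha\alpha'+\|\Gamma\|^2/n^2.$$
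For the uniform mass $\bar m=T/n$, both diagonal blocks of the resolvent have eigenvalues $\bar m/(\sigma^2+\bar m^2)$, where $\sigma$ runs over the singular values of $W$. The off-diagonal blocks have singular values $\sigma/(\sigma^2+\bar m^2)$. The squared norm of each block is thus at most $1/\bar m$ times the trace of a diagonal block. Up to errors that vanish in probability, it follows that
$$\alpha=\alpha',\qquad\max\big(\|\Gamma\|^2,\|AA^\dagger\|^2,\|BB^\dagger\|^2\big)/n^2\le\alpha/T. \tag{15}$$

*Step 3: removal of the parameters.* Let $T$ and $R$ tend to infinity with $L$, slowly enough that (i) and (15) still hold. By (7) and (i), $\|G'\|/n$ is tight.

In the singular bases of $A$ and $B$, the quantity $\|AZB^\dagger\|^2/n^2$ equals $\alpha\alpha'$ times a convex combination of the $|Z_{ij}|^2$. These have a fixed law without an atom at zero, so by Markov's inequality the combination is bounded below in probability. On the other hand,
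$$\|AZB^\dagger\|/n\le\|G'\|/n+\sqrt{\alpha/T}+o(1).$$
Thus $\alpha$ is tight, and (15) gives (ii). ∎

## V. The complex spectrum

We now prove Theorems 1 and 2 together. As in [19], we work with the coefficients of the characteristic polynomial.

The Cauchy–Binet formula, or its Pfaffian version for $q=1$, gives $P(z)=\sum_jp_jz^j$ with
$$p_j(G)=n^{-j}\sum_{I,I'}(\det G_{II'})^q.$$
For $q=2$, $I$ and $I'$ run over sets of $j$ indices. For $q=1$, they run over the index sets of $j$ complete sites. We write $\operatorname{avg}$ for the average over these pairs.

By (3) we may multiply $G$ on both sides by independent uniform site phases. Terms with different multisets of sites are then orthogonal, and at most $N^{2j}$ terms share a multiset. For any $G_1,G_2$ multiplied by the same phases,
$$\mathbb E_\Theta|p_j(G_1)-p_j(G_2)|^2\le\frac{C^j}{j!^2}\operatorname{avg}\big|(\det (G_1)_{II'})^q-(\det (G_2)_{II'})^q\big|^2. \tag{16}$$
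With (7) this gives $\mathbb E|p_j|^2\le C^j/j!^2$. Hence $P$ is tight, and it suffices to identify the limit of finitely many coefficients.

The law of $P$ under the phases is a translation-invariant functional of $G$. We may therefore replace $G$ by the matrix $G'$ of Proposition 3. For each $j$, the variable $\operatorname{avg}|\det G'_{II'}|^{2\nu}$ is tight.

The inverse of the matrix (5) has the same form, with $k=n$, $A=B=1$ and $\Gamma=0$. It satisfies (H) and Proposition 3(ii). It also satisfies (7), since Jacobi's minor formula and the moments of Gaussian determinants give
$$\mathbb E|\det G_{II'}|^{2\nu}=\prod_{i=n-j+1}^n\frac{n^\nu(i-1)!}{(i+\nu-1)!}\le e^{j\nu}.$$
The next three steps apply to both models.

*Step 1: truncation in space.* Set to zero the rows of $G'$ at sites with $\|A_y\|>M$, and the columns at sites with $\|B_x\|>M$. Truncate $A$ and $B$ accordingly to $A^M$ and $B^M$. The fraction of affected sites is $O((\alpha+\alpha')/M^2)$. Since $2\nu>2q$, Hölder's inequality and (16) show that the change in $p_j$ tends to zero in probability as $L\to\infty$ and then $M\to\infty$.

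*Step 2: truncation in rank.* Write the singular values of $Z/k$ as $1/s_a^{(k)}$. The part of $AZB^\dagger/n$ coming from $a>d$ has conditional mean squared norm $\alpha\alpha'\sum_{a>d}(s_a^{(k)})^{-2}$, which is small by (H).

Obtain the first $d$ singular vectors of $Z$ by orthonormalizing independent standard Gaussian vectors $f_a,f_a'\in\mathbb C^k$. As $k\to\infty$, this amounts to division by $\sqrt k$, up to a $d\times d$ matrix tending to the identity. Let
$$G^{d,M}=\sum_{a\le d}\frac{(A^Mf_a)(B^Mf_a')^\dagger}{s_a^{(k)}}.$$
Its distance from the truncated $G'$, divided by $n$, tends to zero in probability as $L\to\infty$ and then $d\to\infty$.

The minors of the two matrices are therefore close for most pairs $(I,I')$. Given the $s_a^{(k)}$, the $L^p$ norm of each entry of $G^{d,M}$ is at most $C_pM^2\|Z/k\|$, uniformly in $d$. Together with $2\nu>2q$, this gives the uniform integrability needed in (16). We may thus replace the truncated $G'$ by $G^{d,M}$.

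*Step 3: central limit theorem for the gauge phases.* For $G^{d,M}$ with phases attached, (4) has exactly the form (6), with $s_a^{(k)}$ in place of $s_a$ and with
$$O=\frac1{\sqrt n}\sum_y\Theta_y^2X_y,\qquad(X_y)_{ab}=(A^M_yf_a)^{\mathsf T}\tau(A_y^Mf_b).$$
The matrix $O'$ is given by the analogous sum over even sites. Conditionally on everything except the phases, the summands are independent and centered, with zero pseudocovariance. The covariance of $O$ is $n^{-1}\sum_y(X_y)_{ab}\overline{(X_y)_{a'b'}}$. By Wick's theorem its mean over the $f_a$ is
$$\kappa_M^2(\delta_{aa'}\delta_{bb'}\pm\delta_{ab'}\delta_{ba'}),\qquad\kappa_M^2=\frac1n\sum_y\big\|(A^M_y)^{\mathsf T}\tau A_y^M\big\|^2. \tag{17}$$

Wick's theorem also bounds the covariance between the terms at $y$ and $y'$ by $C_M\|A_yA_{y'}^\dagger\|$. The average of this bound over $y,y'$ is $O(\|AA^\dagger\|/n)$, which tends to zero. The conditional covariance therefore concentrates at (17).

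Lyapunov's condition holds because $n^{-2}\sum_y\mathbb E\|X_y\|^4\to0$. Thus $O$ and $O'$ are asymptotically the Gaussian matrices of (6), multiplied by $\kappa_M$ and by its analogue $\kappa_M'$ for $B$. These factors are independent of $Z$.

For the ensemble (5), $\kappa_M=\kappa'_M=1$ once $M\ge2$. The coefficient laws of $P$ at large $n$ are then arbitrarily close to those of $F_d$ at large $d$. Both families are Cauchy in the Prokhorov metric and have a common limit, which defines $F$. Appendix B shows that $F$ has infinitely many zeros. This proves Theorem 1.

On the lattice, pass to a subsequence along which the bounded variables $(\kappa_M,\kappa'_M)_{M\in\mathbb N}$ converge jointly in law. The limits $c_M$ of $\kappa_M\kappa'_M$ increase to some $c\in[0,\infty]$. Steps 1–3 identify the limit of $P$ with the limit in law of $F(c_Mz)$, where $F$ is independent of the $c_M$. Since $P$ is tight and $F$ is almost surely nonconstant, $c$ is finite. This proves Theorem 2. ∎

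## VI. Positivity of the scale

### A. Chiral long-range order

**Proposition 4.** *In cases (a) and (b) of Theorem 3, $\Sigma_L=\|G\|/n$ is bounded below in probability.*

As in [13,17], we compare an infrared bound with a sum rule. To exclude a symmetric phase of small positive probability, we derive both conditionally on that phase.

*Proof.* Suppose the claim fails. Along a subsequence, $\Sigma_L$ then converges to a law with an atom $p_0>0$ at zero. Choose $\delta_L\to0$ so slowly that $\mathcal A=\{\Sigma_L\le\delta_L\}$ has probability tending to $p_0$. By translation invariance, each fixed row and column of $G/\sqrt n$ tends to zero in probability on $\mathcal A$.

Passing to a further subsequence, define
$$\mathcal T(y-x)=\lim\mathbb E\big[\|G_{yx}\|^2\,\big|\,\mathcal A\big]\qquad(x\text{ even},\ y\text{ odd}),$$
and set $\mathcal T=0$ at even arguments. This function is bounded by (7).

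*Infrared bound.* Let $a$ be real and finitely supported. Let $a_1,\dots,a_j$ be independent uniform translates of $a$, and let $\tilde a$ be their sum minus its sublattice averages. Then $\|\tilde a\|_*^2$ is bounded and tends in probability to $j\int|\hat a|^2/\Delta$. Here and below, integrals over $p$ have total mass one.

On $\mathcal A$, the matrix $|\tilde a_o|^{1/2}G|\tilde a_e|^{1/2}$ differs from the direct sum of its $j$ local blocks by a matrix of vanishing norm. Hence $\Phi(\tilde a)-\prod_i\Phi(a_i)\to0$ in probability on $\mathcal A$. Apply (8) to $\mathbb E\,\Phi(\tilde a)^2$, and use Jensen's inequality for the spatial average of $\min(\Phi(a)^2,M)$. This gives
$$p_0\limsup\mathbb E\big[\min(\Phi(a)^2,M)\,\big|\,\mathcal A\big]^j\le\exp\Big(j\int\frac{|\hat a|^2}\Delta\Big).$$

Take the $j$th root and let $j\to\infty$. Use $\Phi^2\ge2\Phi-1$ and let $M\to\infty$, which is allowed because $\Phi(a)$ is bounded in $L^2$. Replacing $a$ by $ta$ and comparing terms of order $t^2$ yields
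$$2\sum_{x\text{ even},\,y\text{ odd}}a_xa_y\mathcal T(y-x)\le\int\frac{|\hat a|^2}\Delta.$$

We may shift $a$ by an odd vector, or reverse its sign on one sublattice, without changing the right side. By Bochner's theorem, the even part of $\mathcal T$ therefore has a Fourier transform bounded in modulus by $1/\Delta$. In particular,
$$\sum_xJ(x)\mathcal T(x)\le\int\frac{|\hat J|}\Delta,\qquad\sum_{|e|=1}\mathcal T(e)\le8\int\frac{|\gamma|}\Delta. \tag{18}$$

*Sum rule.* Resample one link, or one entry of $\Xi$, from its conditional law. Call the result $\tilde W$. The identity $\tilde G-G=-G(\tilde W-W)\tilde G$ shows that $\|\tilde G\|/n\to0$ in probability on $\mathcal A$. Since $\tilde W$ has the law of $W$, the choice of $\delta_L$ implies that the probability of leaving $\mathcal A$ tends to zero. Thus $1_{\mathcal A}-\mathbb P(\mathcal A\,|\,\text{rest})\to0$ in $L^2$. Identities and inequalities between conditional expectations of $L^2$-bounded variables consequently persist, in the limit, given $\mathcal A$.

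For each entry in the block $(x,y)$, Gaussian integration by parts gives
$$\mathbb E[\Xi_{ij}G_{ji}\,|\,\text{rest}]=\nu J(x-y)\,\mathbb E[|G_{ji}|^2\,|\,\text{rest}].$$
We also have $\mathbb E|\Xi_{ij}|^{2p}\le C_pJ(x-y)^p$, because the conditional weight is the squared modulus of a polynomial of degree at most $\nu$. This bound and (7) control the contribution of distant $y$. Taking the trace of $(WG)_{xx}=1$, we obtain
$$N=\nu\sum_yJ(y)\mathcal T(y)+\lim\sum_{|e|=1}\mathbb E[\operatorname{Re}\operatorname{Tr}Y_e\,|\,\mathcal A],\qquad Y_e=(W_0)_{x,x+e}G_{x+e,x}. \tag{19}$$
Note that $\|Y_e\|=\frac12\|G_{x+e,x}\|$.

*Case (a).* Let $\mathcal I=\int|\hat J|/(g-|\hat J|)$, so that $\int1/\Delta\le(1+\mathcal I)/g$. From (18), (19) and the Cauchy–Schwarz inequality,
$$N\le\nu\mathcal I+4\sqrt{N(1+\mathcal I)/g}.$$
Appendix C shows that $\mathcal I<1/(3\nu)$ for $\ell\ge\sqrt\nu$. For $g\ge15$ the right side is less than $\frac13+1.12\sqrt N<N$, a contradiction.

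*Case (b).* Here $\Delta\ge1-|\gamma|$, so the first term on the right of (19) is $O(g)$, uniformly in $\ell$. Appendix C proves
$$\mathbb E[\|Y_e\|^2\,|\,\text{rest}]\ge0.76\,\mathbb E[\operatorname{Re}\operatorname{Tr}Y_e\,|\,\text{rest}]-O(\beta_1+\beta_2),\qquad\int\frac{|\gamma|}{1-|\gamma|}<0.759. \tag{20}$$
Equations (18)–(20) give
$$6.08-O(g+\beta_1+\beta_2)\le\sum_{|e|=1}\mathcal T(e)\le6.072.$$
This is impossible if $\varepsilon_0$ is small. ∎

### B. Nondegeneracy in color space

We now deduce that $c>0$. In view of (17), we must exclude that almost all $A_y$ degenerate to rank one.

By Proposition 4 and $\mathbb E_Z\|AZB^\dagger\|^2/n^2=\alpha\alpha'/\nu$, the variable $\alpha$ is bounded below in probability. For fixed $d$, the Gram matrices of the $Af_a/\sqrt n$ and of the $Bf'_a/\sqrt n$ are $\alpha\cdot1+o(1)$, by Proposition 3(ii). The leading singular values of $G'/n$ are therefore $\alpha/s_a^{(k)}+o(1)$. It follows that $e_2(GG^\dagger/n^2)$ is bounded below in probability.

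Fix $\varepsilon>0$, an odd site $y$, and a cube $Q$ around $y$ of large fixed side $R$. Put $\mathcal C=G_{Q,\cdot}G_{Q,\cdot}^\dagger/n$. For suitable $R$ and $\delta>0$, and all large $L$, the following hold with probability at least $1-\varepsilon$.

1. $\|G_Q\|$ and $\|\mathcal C\|$ are at most $1/\delta$. This follows from (7).
2. $e_2(\mathcal C)\ge\delta$. Indeed, $\det(1+t\mathcal C/k)$ is the value of $\Phi$ at $a_e=1/n$, $a_o=t1_Q/k$, where $k=NR^4/2$. By (9), $e_2(\mathcal C/k)$ is close in $L^2$ to $e_2(GG^\dagger/n^2)$.
3. The $N$ rows of $G_Q$ at $y$ have smallest singular value at least $\delta$. This follows from $(GW)_{yy}=1$, because the contribution of sites outside $Q$ is small in $L^1$ and the columns of $W$ have tight norms.

Under $W\to W_t$, the matrix $\mathcal C$ becomes $\mathcal C^t=(1+G_Qt)^{-1}\mathcal C\,[(1+G_Qt)^{-1}]^\dagger$. By Jacobi's minor formula,
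$$\psi(t)=|\det(1+G_Qt)|^2\,e_2(\mathcal C^t_{yy})$$
is a nonnegative polynomial in $t,\bar t$ of degree bounded in terms of $R$.

This polynomial is not identically zero under conditions 2 and 3. To see this, write $(1+G_Qt)^{-1}=1-G_Qt'$, where $t'$ ranges over a dense set of matrices. By condition 3 the rows of $1-G_Qt'$ at $y$ can approximate any prescribed rows, and by condition 2 the rank of $\mathcal C$ is at least two. Compactness gives a uniform lower bound on $\sup_{\|t\|\le1}\psi(t)$ under conditions 1–3.

Now $|\det W|^2\psi(t)$ is a polynomial in $\xi+t$ and its conjugate, with coefficients that do not depend on $\xi$. The Carbery–Wright inequality [20] states that a nonzero polynomial $f$ of degree $j$ in Gaussian variables satisfies
$$\operatorname{Prob}\big(|f|\le\delta\|f\|_{L^2}\big)\le Cj\,\delta^{1/j}. \tag{21}$$
Together with (12), it shows that $\psi(0)/\sup_{\|t\|\le1}\psi(t)$ is bounded below in probability. As $\varepsilon$ was arbitrary, $\psi(0)=e_2(G_yG_y^\dagger/n)$ is bounded below in probability.

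By translation invariance and (7), with probability as close to one as we wish, the second singular value of $G_y/\sqrt n$ exceeds a positive constant at nine tenths of the odd sites. By Proposition 3(i), the same holds for $G'_y=\Gamma_y+A_yZB^\dagger$.

Let $A_y^\perp$ be $A_y$ minus its best rank-one approximation. The second singular value of $G'_y$ is at most $\|\Gamma_y\|+\|A_y^\perp ZB^\dagger\|$, and
$$\mathbb E_Z\|A_y^\perp ZB^\dagger\|^2/n=\|A_y^\perp\|^2\alpha'/\nu.$$
Hence, for small $\delta$ and large $M$, with high probability half of the odd sites have $\|A_y\|\le M$ and second singular value of $A_y$ at least $\delta$.

At such a site $\|A_y^{\mathsf T}\tau A_y\|\ge\delta^2$. For $N=2$ this norm is $\sqrt2$ times the product of the two singular values. For $N=3$ its square is at least $\delta^4\operatorname{Tr}\Pi\bar\Pi$ for a rank-two projection $\Pi$, and $\operatorname{Tr}\Pi\bar\Pi\ge1$ because two planes in $\mathbb C^3$ intersect.

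Thus $\kappa_M$ is bounded below, with probability arbitrarily close to one for large $M$. Exchanging rows and columns gives the same for $\kappa_M'$. Hence $c>0$ almost surely, which proves Theorem 3. ∎

## VII. Conclusions and outlook

We have derived the microscopic statistics of the chiral AI† and AII† ensembles, up to scale, from a four-dimensional lattice gauge theory with massless phase-quenched quarks and an exponentially local four-fermion coupling. No effective Lagrangian or pattern of symmetry breaking was assumed. In the two regimes of Theorem 3, the necessary long-range order was proved as well.

Several questions remain. We have not shown that $c$ is deterministic, and at a point of phase coexistence one would not expect it to be. The case $g=0$ needs a substitute for Step 1 of Proposition 3, and the quenched case needs a substitute for Lemma 1. At a distance of order one from the origin, the gauge phases are no longer independent of the resolvent, so the bulk requires a further idea. The operator with an imaginary chiral chemical potential lacks the symmetry (3) and is not covered.

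## Appendix A: Proof of Lemma 1

**Grassmann representation.** Write $\det\mathcal D^\nu=\int\exp\sum_f\bar\chi^f\mathcal D\chi^f$. Set $\sigma_x^{ff'}=\sum_i\bar\chi^f_{xi}\chi^{f'}_{xi}$ and $\sigma^f=\sigma^{ff}$. Integration over $\Xi$ leaves the anti-Hermitian staggered action with links $u$, together with the interaction
$$\sum_{x\text{ even},\,y\text{ odd}}J(x-y)\sum_{f,f'}\sigma_x^{ff'}\sigma_y^{f'f}.$$
Let $\langle\cdot\rangle$ be the normalized expectation in this gauge-invariant theory. Then $\mathbb E\prod_f\Phi(a^f)=\langle\exp\sum_{x,f}a_x^f\sigma_x^f\rangle$.

**Reflections.** Let $\vartheta$ be a reflection in planes between sites, exchanging the halves $\Lambda_\pm$. Let $\mathcal R$ be the antilinear map that reverses products, reflects the links, and exchanges $\chi_x$ with $\bar\chi_{\vartheta x}$. Then $\mathcal R\sigma_x^{ff'}=\sigma_{\vartheta x}^{f'f}$.

Call an element *positive* if it is a limit of sums of terms $X\,\mathcal RX$, with $X$ even or odd and supported in $\Lambda_+$. Products of positive elements are positive, and positive elements have nonnegative integrals.

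Fix the gauge so that the crossing links equal 1. The hopping signs have product $-1$ around every plaquette. Any two such sign assignments differ by a flat $\mathbb Z_2$ field, which can be absorbed in the U(1) links. We may therefore choose the signs so that $\mathcal R$ exchanges the actions in $\Lambda_\pm$, and so that a crossing link at $x\in\Lambda_+$ contributes, for each flavor,
$$E_x=\exp\tfrac12\sum_i(\bar\chi_{xi}\mathcal R\bar\chi_{xi}+\chi_{xi}\mathcal R\chi_{xi}).$$
This choice gives product $-1$ on the crossing plaquettes too, as in Lieb's flux argument [21]. The factors $E_x$ and the crossing plaquette weights are positive.

The matrix $J(x-\vartheta x')$, for $x,x'\in\Lambda_+$, is positive semidefinite. Up to a positive constant, it is the entrywise product of three such matrices: the reflected periodized exponential in the normal direction, the transverse exponential kernel, and the indicator that $x-x'$ is even.

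For $N=2$, the element $E_x\exp(-\frac18\sigma^f_x\mathcal R\sigma^f_x)$ is still positive. To check this, rescale the fields to remove the factor $\frac12$. The coefficient matrix in the basis of monomials is then
$$\sum_j\frac{(-1/2)^j}{j!}\,\mathsf S^j\mathsf S^{\dagger j},$$
where $\mathsf S$ is multiplication by $\sigma_x^f$. This is an su(2) raising operator with spins at most 1. The eigenvalues of the matrix are $1$ for spin 0, $(1,\frac12)$ for spin $\frac12$, and $(1,0,\frac12)$ for spin 1. All are nonnegative.

**Chessboard estimate.** Let $\tilde J(x)=J(x)+\omega1_{|x|=1}$ and $\tilde g=\sum_x\tilde J(x)$. Give each site a label $(H_x,X_x)$, where $H_x\in\mathbb C^\nu$ and $X_x$ is an even gauge-invariant Grassmann polynomial at $x$. With $a=\tilde g\bar H-\tilde J*H$, define
$$\mathcal Z=\Big\langle\prod_xX_x\;e^{\sum a_x^f\sigma_x^f}\Big\rangle\exp\tfrac12\sum_{x,f}\big[H^f_x(\tilde J*H^f)_x-\tilde g|H_x^f|^2\big].$$
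Up to one-site factors, the $H$-dependence replaces $\tilde J(x-y)\sigma_x^f\sigma_y^f$ by $\tilde J(x-y)(\sigma^f_x-H^f_x)(\sigma^f_y-H^f_y)$. The remaining crossing factors are positive by the preceding paragraphs. Expanding the crossing factors and applying the Cauchy–Schwarz inequality gives
$$|\mathcal Z|^2\le\mathcal Z_+\mathcal Z_-.$$
Here $\mathcal Z_\pm$ keeps the labels in $\Lambda_\pm$ and puts the conjugate labels $(\bar H,\mathcal RX)$ on the mirror sites.

Suppose one label occupies all even sites and its conjugate all odd sites. Then $a=0$ and the scalar factor is 1. In this case $\mathcal Z=1$ if $X=1$, and in general $|\mathcal Z|\le(C|X|_1)^V$, where $|\cdot|_1$ is the submultiplicative $\ell^1$ norm of the coefficients.

For the last bound, the fermion action has norm at most $CV$. The partition function, divided by that of the pure gauge theory, is at least $J(e)^{n\nu}$ with $|e|=1$. This follows from Jensen's inequality and the orthogonality of monomials in $\Xi$, since $\det W$ contains the monomial of a nearest-neighbor perfect matching with coefficient $\pm1$.

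Give a label the weight 1 if $X=1$, and the weight $C|X|_1$ otherwise. Maximize $|\mathcal Z|$, divided by the product of the weights, over all arrangements of a finite set of labels closed under conjugation. Reflections of a maximizer are maximizers, and repeated reflections produce one of the alternating arrangements just considered [17]. Therefore
$$|\mathcal Z|\le\prod_{x:\,X_x\ne1}C|X_x|_1. \tag{A1}$$

**Conclusion.** The left side of (7) is the expectation of $\prod_f\prod_{i\in I\cup I'}\bar\chi^f_i\chi^f_i$. Replace each site factor by its gauge average and apply (A1) with $H=0$. This proves (7).

For $H=h+ih'$ we have $a=(\tilde g-\tilde J)h-i(\tilde g+\tilde J)h'$, with $\tilde J$ acting by convolution. Every neutral $a$ has this form. The modulus of the scalar factor in $\mathcal Z$ is
$$\exp\Big[-\tfrac12\big(h,(\tilde g-\tilde J)h\big)-\tfrac12\big(h',(\tilde g+\tilde J)h'\big)\Big]\ge\exp\Big[-\tfrac12\sum_f\|a^f\|_*^2\Big].$$
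Expand $\exp\sum b^f_x\sigma^f_x$ and apply (A1) to each monomial. This proves (8). ∎

## Appendix B: Zeros of the limiting function

The bound $\mathbb E|p_j|^2\le C^j/j!^2$ passes to the limit, so $F$ is almost surely of exponential type. Write $-\log F(z)=\sum_it_iz^i/i$ near zero, and set
$$\mathcal H_j(F)=\det(t_{i+i'})_{i,i'=1}^j.$$
This is a polynomial in finitely many Taylor coefficients of $F$. If $F$ has fewer than $j$ distinct zeros, Hadamard's factorization theorem expresses $t_i$, for $i\ge2$, as a power sum of the inverse zeros. Then $\mathcal H_j(F)=0$.

Given the $s_a$, the quantity $\mathcal H_j(F_d)$ is a holomorphic polynomial in the entries of $O,O'$, with degree bounded independently of $d$. For $d\ge2j$, averaging over the entries outside the upper left $2j\times2j$ blocks gives $\mathcal H_j(F_{2j})$. This polynomial is nonzero, as one sees from block-diagonal $O,O'$ that produce exactly $j$ distinct zeros.

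The conditional $L^2$ norm of $\mathcal H_j(F_d)$ thus has a positive lower bound independent of $d$. By (21), $\mathcal H_j(F)\ne0$ almost surely. Since $j$ is arbitrary, $F$ has infinitely many zeros. ∎

## Appendix C: One-link inequality and lattice integrals

**One link.** Let $N=\nu=2$, and first take $\beta_1=\beta_2=0$. Write $(W_0)_{x,x+e}=u/2$, so that $u$ is Haar distributed on U(2) under the reference measure. By the Schur complement formula, its conditional density is proportional to $|f(u)|^2$, where
$$f(u)=\det(1+uX)^2,\qquad Y_e=uX(1+uX)^{-1},$$
and $X$ depends only on the other variables.

The dual Cauchy identity expands $f$ in U(2) characters $\chi_\lambda(uX)$ with $\lambda\subset(2,2)$. Let $t=|\det X|$ and $s=\frac12\|X\|^2\ge t$. Schur orthogonality gives the following squared norms of the components.

| $\lambda$ | $\emptyset$ | $(1)$ | $(2)$ | $(1,1)$ | $(2,1)$ | $(2,2)$ |
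|---|---|---|---|---|---|---|
| squared norm | $1$ | $4s$ | $(4s^2-t^2)/3$ | $9t^2$ | $4st^2$ | $t^4$ |
| degree | 0 | 1 | 2 | 2 | 3 | 4 |
| Casimir | 0 | 2 | 6 | 2 | 6 | 8 |

The derivative of $f$ along $u\to e^{i\epsilon h}u$ is $2i\operatorname{Tr}(hY_e)f$. Taking $h=1$ shows that $2\mathbb E\operatorname{Tr}Y_e$ is the mean degree, weighted by these squared norms. Summing squared derivatives over an orthonormal Hermitian basis shows that $4\mathbb E\|Y_e\|^2$ is the mean Casimir.

Using $s\ge t$, the weighted sum of the Casimir minus $1.52$ times the degree is at least
$$t\,(1.92-6.4\,t+5.76\,t^2+1.92\,t^3).$$
This is nonnegative because $6.4^2<4\cdot1.92\cdot5.76$. The first inequality in (20) follows for $\beta_1=\beta_2=0$.

The plaquette terms multiply the conditional density by $1+O(\beta_1+\beta_2)$. Since the table gives $\mathbb E\|Y_e\|^2\le2$, the resulting error is $O(\beta_1+\beta_2)$, uniformly in $X$.

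**Lattice integrals.** We use the value of the Green function of the four-dimensional simple random walk at the origin [22],
$$u_4=\int\frac1{1-\gamma}=\int\frac1{1-\gamma^2}=1.23946\ldots$$
We have $\int\gamma^2=\frac18$ and
$$\frac{|\gamma|}{1-|\gamma|}=|\gamma|+\frac{\gamma^2}{1-\gamma^2}+\frac{|\gamma|^3}{1-\gamma^2}.$$
The Cauchy–Schwarz inequality then gives
$$\int\frac{|\gamma|}{1-|\gamma|}\le\frac1{\sqrt8}+(u_4-1)+\sqrt{(u_4-1)(u_4-\tfrac98)}<0.759.$$

Finally, let $b=\sinh^2(1/2\ell)$ and $j(p)=\prod_\mu[1+(1-\cos p_\mu)/(2b)]^{-1}$. Then
$$\frac{|\hat J(p)|}g=\frac{|j(p)-j(p+\boldsymbol\pi)|}{1-j(\boldsymbol\pi)}\le\max\{j(p),j(p+\boldsymbol\pi)\},\qquad\frac j{1-j}\le\frac b{2(1-\gamma)}.$$
Hence $\mathcal I\le u_4b$. For $\ell\ge\sqrt\nu\ge\sqrt2$ we have $b\le1.05/(4\nu)$, so $\mathcal I<1/(3\nu)$. ∎
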